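# Conditional instrumental sets and the limits of exact distribution-free inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear structural equation models with a known acyclic directed mixed graph and unspecified error distributions. We ask when inference can be exact, meaning that the null rejection probability or the coverage probability *equals* its nominal value in every model. Our main result is that an exact test of such a model, randomized or not, has power equal to its level against every nonsingular Gaussian distribution that satisfies the m-separations of the graph. This holds at every sample size. Against Gaussian alternatives, overidentifying and Verma restrictions therefore cannot be tested exactly, whereas m-separations can. We deduce a dichotomy for the total effect of $X$ on $Y$ when $Y$ is the only proper descendant of $X$. If the graph has a valid conditional instrumental set or adjustment set, there is an exact confidence set. Given finite fourth moments, a nonsingular covariance matrix and relevant instruments, it is asymptotically equivalent to the usual Wald interval. If the graph has neither, every exact $1-\alpha$ confidence set has infinite length with probability at least $1-\alpha$ in every nonsingular Gaussian model, even if the effect is identified at all parameter values. These limits do not apply to conservative procedures.

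## 1 Introduction

Suppose that a causal graph with latent confounding is given, the structural equations are linear, and we want a confidence set for the effect of an exposure $X$ on an outcome $Y$. A standard approach is two-stage least squares with instruments $Z$ and covariates $W$. Henckel et al. (2024) give graphical conditions under which such a conditional instrumental set $(Z,W)$ is valid, along with tools for choosing an efficient one. They also show that validity makes the regression residuals of the instruments and of the corrected outcome $Y-\tau_{yx}X$ independent. As a result, their asymptotic variance formula holds without Gaussian errors.

Many graphs have no valid conditional instrumental set, and there are more general identification methods for them (Brito and Pearl, 2002; Foygel et al., 2012; Kumor et al., 2019). Asymptotic inference is available for some of these (Mareis et al., 2026). From the viewpoint of identification, conditional instrumental sets are thus one special case among many. With Gaussian errors, however, they have a further advantage: the test of Anderson and Rubin (1949) has exactly its nominal level, however weak the instruments are. Which graphs allow inference of this kind when the error distribution is unknown?

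Finite sample tests without normality have been constructed for regression coefficients (Lei and Bickel, 2021; D'Haultfœuille and Tuvaandorj, 2024; Guan, 2024; Pouliot, 2024) and for instrumental variables (Andrews and Marmer, 2008; Tuvaandorj, 2024). Their guarantees assume that the outcome errors are exchangeable given the covariates, or that the instruments are as good as randomly assigned. These are sufficient conditions, and graphical validity does not imply them. We know of no earlier necessary condition in terms of the graph.

We answer the question with three results. Throughout, *exact* means similar: the null rejection probability is equal to $\alpha$, and is not merely bounded by it.

The first result is preparatory. Every m-separation can be tested exactly, using a permutation device from the regression literature. This gives an exact confidence set for every valid tuple. Under standard regularity conditions it attains the asymptotic variance of Henckel et al. (2024).

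The second and main result is a converse that holds for all acyclic directed mixed graphs, all sample sizes and all randomized tests. An exact test cannot distinguish the model from any Gaussian distribution that satisfies its m-separations. The other covariance restrictions implied by the graph are invisible to it.

The third result is a necessary and sufficient criterion for the total effect, under the standing assumption of Henckel et al. (2024) that $X$ has no proper descendant besides $Y$. An exact confidence set that is informative in at least one Gaussian model exists if and only if there is a valid conditional instrumental set or a valid adjustment set. In this sense the two classical designs are complete for exact inference, although they are not complete for identification.

The impossibility theorems of Gleser and Hwang (1987), Dufour (1997) and Shah and Peters (2020) work by approximating one distribution by others, or by their mixtures. They therefore constrain conservative procedures as well. Our obstruction is of a different kind, and it occurs even for effects that are smooth functions of the covariance matrix. It is closer to the work on the Behrens–Fisher problem in Linnik (1968). Within Gaussian families, polynomial restrictions can be used to construct similar tests (Wijsman, 1958). The unspecified error distribution is what rules out such constructions here. Proofs are collected in the Appendix.

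## 2 Preliminaries

*Graphs:* Let $\mathcal G$ be an acyclic directed mixed graph with $p$ nodes $V$. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants. Every node is its own ancestor and descendant. The subgraph induced by $D$ is $\mathcal G_D$. A *district* is a connected component with respect to the bidirected edges. We denote m-separation by $A\perp_{\mathcal G}B\mid W$ (Richardson, 2003).

*Linear structural equation model:* A model compatible with $\mathcal G$ has the form
$$V\leftarrow \Lambda V+\epsilon ,$$
where $\lambda_{ji}=0$ unless $i\to j$ is an edge. The vectors $\epsilon_A$ and $\epsilon_B$ are independent whenever $A$ and $B$ are disjoint and no bidirected edge joins them. We impose moment conditions only where stated. *Gaussian* always means Gaussian with a nonsingular covariance matrix.

*Total effects and valid tuples:* Whenever we discuss the total effect $\tau_{yx}$, we assume $\mathrm{de}(X)=\{X,Y\}$, so that $\tau_{yx}=\lambda_{yx}$. Let $\tilde{\mathcal G}$ be $\mathcal G$ without the edge $X\to Y$. Replacing $Y$ by $\tilde Y=Y-\tau_{yx}X$ gives a model compatible with $\tilde{\mathcal G}$. Disjoint sets $Z,W\subseteq V\setminus\{X,Y\}$ form a *valid conditional instrumental set* if
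$$Z\not\perp_{\mathcal G}X\mid W,\qquad Z\perp_{\tilde{\mathcal G}}Y\mid W .$$
These are the graphical conditions of Henckel et al. (2024), which we take as the definition. The set $W$ is a *valid adjustment set* if $X\perp_{\tilde{\mathcal G}}Y\mid W$. We treat this as the case $Z=X$, and call $(Z,W)$ a *valid tuple* in both cases.

*Two-stage least squares:* We write $\Sigma_{ab.w}=\Sigma_{ab}-\Sigma_{aw}\Sigma_{ww}^{-1}\Sigma_{wb}$, and $\sigma_{ab.w}$ for scalars. Let $\hat\tau^{z.w}_{yx}$ be the two-stage least squares estimator with an intercept. For a valid tuple with $\Sigma_{xz.w}\ne0$, the asymptotic variance formula of Henckel et al. (2024) is
$$a.var(\hat\tau^{z.w}_{yx})=\frac{\sigma_{\tilde y\tilde y.w}}{\sigma_{xx.w}-\sigma_{xx.zw}}. \tag{1}$$
For $Z=X$ the estimator is ordinary least squares and $\sigma_{xx.zw}=0$.

*Exact tests and confidence sets:* We observe $n$ independent copies of $V$. Bold letters denote data matrices with one row per observation. A test is a Borel function $\varphi:\mathbb R^{n\times p}\to[0,1]$ giving the probability of rejection. It is *exact* at level $\alpha\in(0,1)$ for a class of models if $E\varphi=\alpha$ in each of them. A confidence set $C$, possibly randomized, is *exact* if $\mathrm{pr}(\tau_{yx}\in C)=1-\alpha$ in every model compatible with $\mathcal G$. The indicator of $t\in C$ is assumed to be jointly measurable.

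## 3 Exact inference from m-separations

The following lemma strengthens the residual independence found by Henckel et al. (2022, 2024). The conditioning variables can themselves be divided between the two sides of an m-separation.

**Lemma 3.1.** *Let $A\perp_{\mathcal G}B\mid W$. In every model compatible with $\mathcal G$ there are matrices $K_1,K_2,L_1,L_2$, with $(L_1^\top,L_2^\top)$ square and invertible, such that $(A-K_1W,\,L_1W)$ and $(B-K_2W,\,L_2W)$ are independent.*

These matrices are unknown. We eliminate them by removing all permuted copies of the covariates, a device that goes back to Lei and Bickel (2021); see also Pouliot (2024).

Take $N$ observations, where $N$ is a multiple of $m$. Let $\mathbb G$ be the group of order $m$ generated by a permutation matrix whose cycles all have length $m$. Let $M$ be the projection onto the orthogonal complement of the constant vector and the columns of all $g\mathbf W$, $g\in\mathbb G$. For any statistic $T$, put $T_g=T(M\mathbf A,gM\mathbf B)$ and
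$$P=\frac{\#\{g:T_g>T_I\}+U\,\#\{g:T_g=T_I\}}{m}, \tag{2}$$
where $I$ is the identity and $U$ is an independent uniform variable on $(0,1)$.

**Proposition 3.2.** *If $A\perp_{\mathcal G}B\mid W$, then $P$ is uniform on $(0,1)$ in every model compatible with $\mathcal G$.*

Now let $(Z,W)$ be a valid tuple and write $n=n_0+N$. Regress $X$ on $(1,Z,W)$ in the first $n_0$ observations, and let $\hat b$ be the coefficient of $Z$ in the minimum norm solution. On the other $N$ observations compute
$$T_g(t)=\bigl|\hat b^\top\mathbf Z^\top Mg(\mathbf Y-t\mathbf X)\bigr| ,$$
and let $P(t)$ be the corresponding value of (2). Define $C=\{t:P(t)>\alpha\}$.

**Theorem 3.3.** *Let $\mathrm{de}(X)=\{X,Y\}$ and let $(Z,W)$ be a valid tuple.*

*(i) The confidence set $C$ is exact.*

*(ii) Fix a model with finite fourth moments, a nonsingular covariance matrix and $\Sigma_{xz.w}\neq0$. Let $n_0,m\to\infty$ with $n_0/n\to0$ and $m^2/n\to0$. Let $J(c)$ be the interval $\hat\tau^{z.w}_{yx}\pm c\,\{a.var(\hat\tau^{z.w}_{yx})/n\}^{1/2}$, and let $c_\alpha$ be the standard normal $(1-\alpha/2)$-quantile. Then, for $0<\eta<c_\alpha$,*
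$$\mathrm{pr}\{J(c_\alpha-\eta)\subseteq C\subseteq J(c_\alpha+\eta)\}\to1 .$$

A tuple with a smaller variance (1) therefore also gives an asymptotically shorter exact confidence set.

## 4 The limits of exact inference

### 4.1 Exactly testable restrictions

**Theorem 4.1.** *Let $\mathcal G$ be an acyclic directed mixed graph and $Q$ a Gaussian distribution on its nodes.*

*(i) Suppose that $Q$ satisfies every conditional independence given by m-separation in $\mathcal G$. Then, for every $n$, each test that is exact at level $\alpha$ for the models compatible with $\mathcal G$ rejects with probability $\alpha$ under $Q$.*

*(ii) Otherwise there is a sequence of such tests whose power against $Q$ tends to one.*

*For (i) it suffices that the test is exact for the models whose errors are bounded, have mean zero and have a density.*

**Example 4.2** (Overidentifying and Verma restrictions). Consider the graph with edges $Z_1\leftrightarrow Z_2$, $Z_1\to X$, $Z_2\to X$, $X\to Y$ and $X\leftrightarrow Y$. It implies $\sigma_{z_1y}\sigma_{z_2x}=\sigma_{z_2y}\sigma_{z_1x}$, the restriction tested asymptotically by Sargan (1958). It has no m-separations. Every exact test of this model therefore has power $\alpha$ against every Gaussian distribution. The same holds for the graph with edges $A\to B\to C\to D$, $A\to C$ and $B\leftrightarrow D$, which implies a Verma restriction (Verma and Pearl, 1990).

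The proof turns exactness into a functional equation. Attach a vector $h_j\in\mathbb R^n$ to each node $j$. Attach a pair of vectors $h_{lj},h_{lk}\in\mathbb R^n$ to each bidirected edge $l=\{j,k\}$. We call the nodes and bidirected edges *sources*. Let $\pi=(\pi_s)$ assign an $n\times n$ permutation matrix to each source $s$. Define the columns of a data matrix $V^\pi=V^\pi(\Lambda,h)$ recursively by
$$V^\pi_j=\sum_{i\in\mathrm{pa}(j)}\lambda_{ji}V^\pi_i+\pi_jh_j+\sum_{l\ni j}\pi_lh_{lj}. \tag{3}$$
We call a bounded Borel function $f$ *balanced* for $\mathcal G$ if
$$\sum_\pi f(V^\pi)=0\quad\text{for almost every }(\Lambda,h). \tag{4}$$
If $\varphi$ is exact, then $\varphi-\alpha$ is balanced. The central step is that balance persists when certain edges are added.

**Proposition 4.3.** *A function that is balanced for $\mathcal G$ remains balanced after the addition of either of the following edges:*

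*(a) $i\to y$, where $i\ne y$ belongs to $\Delta\cup\mathrm{pa}(\Delta)$ and $\Delta$ is the district of $y$ in $\mathcal G_{\mathrm{an}(y)}$;*

*(b) $a\leftrightarrow b$, where neither node is an ancestor of the other and both lie in one district of $\mathcal G_{\mathrm{an}(\{a,b\})}$.*

These additions supply all edges of the maximal ancestral graph of $\mathcal G$, whose Gaussian model is defined by m-separations alone. Boundedness is essential. For example, the difference between the two sides of Sargan's restriction has an unbiased polynomial estimator, whose mean is zero under the null and generically nonzero otherwise.

### 4.2 A graphical criterion for total effects

**Theorem 4.4.** *Let $\mathrm{de}(X)=\{X,Y\}$, and suppose that $\mathcal G$ has neither a valid conditional instrumental set nor a valid adjustment set. Then the following hold for every $n$ and every Gaussian model compatible with $\mathcal G$.*

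*(i) For every $t$, each exact level $\alpha$ test of $\tau_{yx}=t$ rejects with probability $\alpha$.*

*(ii) Each exact $1-\alpha$ confidence set contains every fixed real number with probability $1-\alpha$. It has infinite Lebesgue measure with probability at least $1-\alpha$.*

Theorems 3.3 and 4.4 give a dichotomy for Gaussian data. With a valid tuple, exactness has no asymptotic cost relative to least squares. Without one, an exact confidence set covers false values as often as the true value. Which case applies can be decided in polynomial time (van der Zander et al., 2015, 2019).

The conclusion extends to other classical requirements. Recall that a test is unbiased if its rejection probability is at most $\alpha$ under the null and at least $\alpha$ under the alternative.

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, every unbiased test of $\tau_{yx}=t$ against $\tau_{yx}\neq t$, over the models compatible with $\mathcal G$, has power $\alpha$ in all the Gaussian ones. Moreover, no real-valued estimator $L$ satisfies $\mathrm{pr}(L\le\tau_{yx})=\alpha$ in all compatible models. This includes the case $\alpha=1/2$.*

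**Example 4.6** (Identification without exact inference). Consider the graph with edges $X\leftrightarrow B\leftrightarrow Y$, $B\to D\to Y$ and $X\to Y$. Let $R=D-\sigma_{db}\sigma_{bb}^{-1}B$. Whenever the covariance matrix exists and is nonsingular,
$$\lambda_{yd}=\frac{\mathrm{cov}(R,Y)}{\mathrm{var}(R)},\qquad \tau_{yx}=\frac{\mathrm{cov}(X,Y-\lambda_{yd}D)}{\mathrm{var}(X)} .$$
The effect is thus identified at every parameter value, by a formula whose denominators never vanish.

However, $B$ and $D$ are adjacent to $Y$ and cannot be instruments. Adjusting for neither leaves $X\leftrightarrow B\to D\to Y$ open, and adjusting for either opens $X\leftrightarrow B\leftrightarrow Y$. Theorem 4.4 therefore applies.

**Example 4.7** (A second endogenous regressor). Let $Z_1,\dots,Z_k$ be parents of both $X$ and $X'$. Let $X$ and $X'$ be parents of $Y$, and join $X,X',Y$ pairwise by bidirected edges. For $k\ge2$ the effect of $X$ is generically identified. Given any $W$, one of the paths $Z_i\to X'\to Y$ and $Z_i\to X'\leftrightarrow Y$ is open, so there is no valid tuple. Every exact test for the coefficient of $X$ alone therefore has trivial power in Gaussian models, however strong the instruments are.

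**Example 4.8** (Non-Gaussian alternatives). The restriction to Gaussian alternatives cannot be dropped. The graph with edges $Z\leftrightarrow X\leftrightarrow Y$, $Z\to Y$ and $X\to Y$ has no valid tuple. Yet $\epsilon_y$ is independent of $Z$, so (2) with $A=Z^2$, $B=Y-tX$ and $W=Z$ gives an exact test. It can detect alternatives in which $X$ is correlated with $Z^2$ after linear adjustment for $Z$. No Gaussian alternative has this property.

## 5 Discussion

Valid tuples are usually preferred to more general identification formulas because they are simple. Our results give a statistical reason to single them out. When $\mathrm{de}(X)=\{X,Y\}$ and no valid tuple exists, a finite sample confidence set that is informative for Gaussian data must overcover or undercover in some model.

Three questions remain. The first is how much overcoverage is unavoidable at a given sample size. The second is the criterion for total effects when mediators or other descendants of $X$ are observed. Theorem 4.1 covers these graphs, but the hypothesis $\tau_{yx}=t$ need no longer be the model of a subgraph. The third is which non-Gaussian alternatives can be detected exactly, and how this relates to the identification criterion of Tramontano et al. (2024).

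## A Preliminaries and known results

Two sets are m-connected given $W$ if and only if some walk between them has all its colliders in $W$ and all its non-colliders outside $W$. Gaussian models compatible with a graph satisfy its m-separations. We also use two further published results.

**Lemma A.1** (Richardson, 2003, Theorem 1). *Let $D=\mathrm{an}(A\cup B\cup W)$. Join two nodes of $D$ if $\mathcal G_D$ has a path between them whose interior nodes are all colliders. Then $A\perp_{\mathcal G}B\mid W$ if and only if $W$ separates $A$ from $B$ in this undirected graph.*

In particular, if $\Delta$ is a district of $\mathcal G_D$, then any two nodes of $\Delta\cup\mathrm{pa}(\Delta)$ are joined.

A path between $a$ and $b$ is *inducing* if its interior nodes are all colliders and lie in $\mathrm{an}(\{a,b\})$. The maximal ancestral graph $\mathcal G^*$ has one edge for each pair joined by an inducing path in $\mathcal G$. The edge is $a\to b$ if $a\in\mathrm{an}(b)$, and $a\leftrightarrow b$ if neither node is an ancestor of the other.

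**Lemma A.2** (Richardson and Spirtes, 2002, Theorems 4.2, 4.18 and 8.14). *A Gaussian distribution satisfies the m-separations of $\mathcal G$ if and only if it is the distribution of a Gaussian model compatible with $\mathcal G^*$.*

To apply the cited theorems, replace each bidirected edge of $\mathcal G$ by a latent common parent.

## B Proofs for Section 3

### B.1 Proofs of Lemma 3.1 and Proposition 3.2

*Proof of Lemma 3.1.* In the undirected graph of Lemma A.1, let $U_1$ consist of $A$ and all nodes reachable from it without entering $W$. Put $U_2=D\setminus(U_1\cup W)$, so that $B\subseteq U_2$. Let $D_1$ be the union of those districts $\Delta$ of $\mathcal G_D$ for which $\Delta\cup\mathrm{pa}(\Delta)$ meets $U_1$, and let $D_2=D\setminus D_1$.

For $k=1,2$ we have $D_k\cup\mathrm{pa}(D_k)\subseteq U_k\cup W$. Hence $U_k\subseteq D_k$, and all parents of $D_k$ outside $D_k$ lie in $W$. Solving the equations for $D_k$ gives
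$$R_k:=(I-\Lambda_{D_kD_k})^{-1}\epsilon_{D_k}=V_{D_k}-C_kW$$
for some matrix $C_k$. No bidirected edge joins $D_1$ and $D_2$, so $R_1$ and $R_2$ are independent.

The linear map $V_D\mapsto(R_1,R_2)$ is a product of invertible maps. It is block triangular with respect to $(W,D\setminus W)$, so its $W$-block is invertible. Take $L_kW$ to be the entries of $R_k$ indexed by $W\cap D_k$. The entries indexed by $A$ and $B$ give $A-K_1W$ and $B-K_2W$. ∎

*Proof of Proposition 3.2.* Let $(\mathbf A',\mathbf W_1)$ and $(\mathbf B',\mathbf W_2)$ be the data matrices of the two independent vectors in Lemma 3.1. The kernel of $M$ is spanned by the constant vector and the columns of all $g\mathbf W_1$ and $g\mathbf W_2$. It is invariant under $\mathbb G$, so $M$ commutes with $\mathbb G$. Also $M\mathbf A=M\mathbf A'$ and $M\mathbf B=M\mathbf B'$.

Replacing $(\mathbf B',\mathbf W_2)$ by $(g\mathbf B',g\mathbf W_2)$ preserves the joint distribution and leaves $M$ unchanged. Hence $(M\mathbf A,gM\mathbf B)$ has the same distribution for all $g$. Given the multiset $\{T_g\}$, the value $T_I$ is therefore a uniform draw from it, and (2) is uniform. ∎

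### B.2 Proof of Theorem 3.3

*Proof.* For (i), condition on the first $n_0$ observations and apply Proposition 3.2 in $\tilde{\mathcal G}$, with $A=Z$ and $B=\tilde Y$.

For (ii), centre all variables. Let $R_z,R_x,e$ be the population residuals of $Z,X,\tilde Y$ on $W$. By Lemma 3.1, $R_z$ is the residual of $Z-K_1W$ on $L_1W$, and $e$ is the residual of $\tilde Y-K_2W$ on $L_2W$. They are therefore independent. Put $b=\Sigma_{zz.w}^{-1}\Sigma_{zx.w}$, $u=b^\top R_z$ and
$$s=\mathrm{var}(u)=\mathrm{cov}(u,R_x)=\sigma_{xx.w}-\sigma_{xx.zw}>0 .$$
With $\theta=N^{1/2}(t-\tau_{yx})$ we have $N^{-1/2}T_g(t)=|\hat a_g-\theta\hat s_g|$, where
$$\hat a_g=N^{-1/2}\hat b^\top\mathbf R_z^\top Mg\mathbf e,\qquad \hat s_g=N^{-1}\hat b^\top\mathbf R_z^\top Mg\mathbf R_x .$$
Let $a_g=N^{-1/2}\mathbf u^\top g\mathbf e$. We have $\hat b\to b$ in probability, and $E\|N^{-1/2}\mathbf R_z^\top g\mathbf e\|^2$ does not depend on $N$ or $g$. Lemma B.1 below therefore gives, in probability,
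$$\hat s_I\to s,\qquad\max_{g\ne I}|\hat s_g|\to0,\qquad\hat a_I-a_I\to0,\qquad \frac1m\sum_g(\hat a_g-a_g)^2\to0 .$$

Take any sequence of pairs $g\neq g'$ and real numbers $c,c'$. Given $\mathbf e$, the variable $ca_g+c'a_{g'}$ is a weighted sum of independent copies of $u$. The largest absolute weight tends to zero in probability. Since $g^{-1}g'$ has no fixed point, the sum of squared weights tends to $(c^2+c'^2)\sigma_{\tilde y\tilde y.w}$. By Lindeberg's theorem, $a_g$ and $a_{g'}$ are asymptotically independent $N(0,s\sigma_{\tilde y\tilde y.w})$ variables.

As in Hoeffding (1952), the empirical distribution function of the $a_g$ thus has mean tending to this normal distribution function and variance tending to zero. The empirical distribution of the $\hat a_g$ has the same limit. Uniformly in $t$, the order statistics that determine whether $P(t)>\alpha$ are therefore, after scaling by $N^{-1/2}$,
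$$c_\alpha(s\sigma_{\tilde y\tilde y.w})^{1/2}+(1+|\theta|)o_p(1).$$
The usual expansion of two-stage least squares gives $N^{1/2}(\hat\tau^{z.w}_{yx}-\tau_{yx})=a_I/s+o_p(1)$, because $N/n\to1$. Hence
$$N^{-1/2}T_I(t)=sN^{1/2}|t-\hat\tau^{z.w}_{yx}|+(1+|\theta|)o_p(1).$$
Since $|\theta|\le N^{1/2}|t-\hat\tau^{z.w}_{yx}|+O_p(1)$, comparing the last two displays proves (ii). ∎

**Lemma B.1.** *Let $(R,R',W)$ have mean zero and finite fourth moments, with $\Sigma_{ww}$ nonsingular. Let the scalars $R$ and $R'$ be uncorrelated with $W$. If $m^2/N\to0$, then*
$$\max_g|\mathbf R^\top(I-M)g\mathbf R'|=O_p(m),\qquad\max_{g\neq I}|\mathbf R^\top g\mathbf R'|=O_p\{(mN)^{1/2}\}.$$

*Proof.* Let $\mathbf H$ have as columns the constant vector and the columns of all $g\mathbf W$. No $g\ne I$ has a fixed point, so $N^{-1}\mathbf H^\top\mathbf H$ has mean $\mathrm{diag}(1,\Sigma_{ww},\dots,\Sigma_{ww})$. Each of its $O(m^2)$ entries has variance $O(1/N)$, since each summand shares an observation with at most two others. Its smallest eigenvalue is therefore bounded away from zero with probability tending to one.

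Each entry of $\mathbf H^\top\mathbf R$ has mean zero and variance $O(N)$. Thus $\|(I-M)\mathbf R\|^2=O_p(m)$, and likewise for $\mathbf R'$. The first claim follows from the Cauchy–Schwarz inequality, as $M$ commutes with $g$. The second follows by summing $E(\mathbf R^\top g\mathbf R')^2=O(N)$ over $g\neq I$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

*Proof.* (i) By Lemma C.1(i) below, $f=\varphi-\alpha$ is balanced for $\mathcal G$. We check that Proposition 4.3 allows us to add every edge of $\mathcal G^*$ that is missing from $\mathcal G$.

Suppose $a\to b$ is in $\mathcal G^*$. Its inducing path lies in $\mathrm{an}(b)$, so by acyclicity its last edge has an arrowhead at $b$. All its edges except possibly the first are then bidirected, and the first has an arrowhead at the second node. This is case (a).

Suppose $a\leftrightarrow b$ is in $\mathcal G^*$. Its inducing path cannot start with $a\to c$, because $c\in\mathrm{an}(\{a,b\})$ would give a cycle or $a\in\mathrm{an}(b)$. The same holds at $b$. The path is therefore bidirected, which is case (b).

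These additions do not change ancestral relations, so they can be made one after another. Hence $f$ is balanced for a graph containing $\mathcal G^*$. By Lemma A.2, $Q$ is the distribution of a Gaussian model compatible with that graph. Lemma C.1(ii) gives $E_Qf=0$.

(ii) There are nodes $a,b$ and a set $W$ with $a\perp_{\mathcal G}b\mid W$ but $\sigma_{ab.w}\ne0$ under $Q$. Fix $m>1/\alpha$ and let $N$ be the largest multiple of $m$ not exceeding $n$. Use $T_g=|\mathbf a^\top Mg\mathbf b|$ and reject if $P\le\alpha$. This test is exact by Proposition 3.2. Under $Q$, Lemma B.1 gives $T_I/N\to|\sigma_{ab.w}|$ and $T_g/N\to0$ for $g\ne I$, in probability. Hence $P\le1/m$ with probability tending to one. ∎

**Lemma C.1.** *Let $f$ be a bounded Borel function of the data.*

*(i) If $Ef=0$ in all models compatible with $\mathcal G$ whose errors are bounded, have mean zero and have a density, then $f$ is balanced for $\mathcal G$.*

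*(ii) If $f$ is balanced for $\mathcal G$, then $Ef=0$ in all Gaussian models compatible with $\mathcal G$.*

*Proof.* Let the sources be independent, each with independent and identically distributed rows. Then every $V^\pi$ is a sample from one and the same model. This model is compatible with $\mathcal G$, because disjoint node sets with no bidirected edge between them share no source.

(i) Fix $\Lambda$. We have $Ef=0$ if the rows of every source have a compactly supported density with mean zero. Any compactly supported density is a total variation limit of such densities, obtained by placing a small mass far away. Since $f$ is bounded, the mean zero condition can be dropped.

We now use polarization, as in Halmos (1946). For each source $s$ take bounded boxes $B_{s1},\dots,B_{sn}$ in $\mathbb R$ or $\mathbb R^2$, and a row density proportional to $\sum_rc_{sr}1_{B_{sr}}$. After clearing the normalizing constants, $Ef$ is a polynomial in the $c_{sr}>0$ that vanishes identically. Its coefficient of $\prod_{s,r}c_{sr}$ is the integral of $\sum_\pi f(V^\pi)$ over $\prod_{s,r}B_{sr}$. All these integrals vanish, which gives (4).

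(ii) Take nonsingular Gaussian sources with arbitrary means. Integrating (4) gives $Ef=0$ for almost every $\Lambda$, and hence for all $\Lambda$ by continuity. Such sources produce every strictly diagonally dominant error covariance matrix with the zeros required by $\mathcal G$. These matrices form a nonempty open subset of the convex set of all positive definite matrices with those zeros. The function $Ef$ is real analytic on that set, so it vanishes throughout. ∎

### C.2 Proof of Proposition 4.3

We use an analytic lemma, which is proved in Section C.3. Write points of $\mathbb R^q\times\mathbb R^d$ as $(x,z)$. Let $\mathcal P=\mathbb R[x]^d$, viewed as a module over the polynomial ring $\mathbb R[x]$. For $w\in\mathcal P$ define
$$S_wF(x,z)=F\{x,z+w(x)\},\qquad \partial_w=\sum_{k=1}^dw_k(x)\frac{\partial}{\partial z_k}.$$
These operators act on generalized functions and all commute with each other. Derivatives are understood in this weak sense. A polynomial vector field $\xi$ on $\mathbb R^q$ acts on $\mathcal P$ entrywise.

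**Lemma C.2.** *Let $F_i$ be finitely many bounded measurable functions of $(x,z)$. For each $i$, let $\Xi_i$ be a set of polynomial vector fields on $\mathbb R^q$ that annihilate $F_i$. Let $u_{i1},\dots,u_{ir}$ and $v_{i1},\dots,v_{ik}$ belong to $\mathcal P$. Assume the following.*

*(i) For all $t\in\mathbb R^r$, $\ \sum_iS_{t_1u_{i1}+\dots+t_ru_{ir}}F_i=0$.*

*(ii) Whenever a submodule $\mathcal N\subseteq\mathcal P$ is mapped into itself by $\Xi_i$ and $\Xi_j$ and contains $u_{ic}-u_{jc}$ for every $c$, the lists $(v_{i\rho})_\rho$ and $(v_{j\rho})_\rho$ agree modulo $\mathcal N$ up to order.*

*Then $\sum_i\sum_\rho S_{v_{i\rho}}F_i=0$.*

*Proof of Proposition 4.3.* Let $f$ be balanced. Put $J=\{y\}$ in case (a) and $J=\{a,b\}$ in case (b). Let $z=(h_j)_{j\in J}$, and let $x$ collect all other coordinates of $(\Lambda,h)$. No node of $J$ is a proper ancestor of another. Hence $V_i^\pi$ is a polynomial in $x$ alone for each $i\in\mathrm{an}(J)\setminus J$. We apply Lemma C.2 to the functions $F_\pi=f(V^\pi)$.

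*Step 1: the directions and vector fields.* For any node $k$, equation (3) shows two equivalences:

- Adding $t$ to $\lambda_{ki}$ changes $V^\pi$ in the same way as adding $t\pi_k^{-1}V_i^\pi$ to $h_k$.
- Adding $r\in\mathbb R^n$ to $h_{lk}$ changes $V^\pi$ in the same way as adding $\pi_k^{-1}\pi_lr$ to $h_k$.

We take as directions $u_{\pi c}$ the vectors
$$\pi_k^{-1}V_i^\pi\quad(i\in\mathrm{pa}(k)),\qquad\pi_k^{-1}\pi_lr\quad(l\ni k,\ r\text{ a standard basis vector}),$$
for $k\in J$, each placed in the $h_k$-component of $z$. Translating (4) in the coordinates $\lambda_{ki}$ and $h_{lk}$, $k\in J$, gives assumption (i).

Let $\Xi_\pi$ consist of the vector fields
$$\xi_{ki}=\frac{\partial}{\partial\lambda_{ki}}-(\pi_k^{-1}V_i^\pi)^\top\nabla_{h_k},\qquad \xi_{lk,r}=r^\top\nabla_{h_{lk}}-(\pi_k^{-1}\pi_lr)^\top\nabla_{h_k},$$
for $k\in\mathrm{an}(J)\setminus J$, $i\in\mathrm{pa}(k)$, $l\ni k$ and $r\in\mathbb R^n$. They involve only $x$. Their flows leave $V^\pi$ unchanged, so they annihilate $F_\pi$.

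*Step 2: relations at the ancestors.* Let $\pi,\pi'$ and $\mathcal N$ be as in assumption (ii). Write $V=V^\pi$, $V'=V^{\pi'}$ and $\kappa_s=\pi'_s\pi_s^{-1}$. For $j\in J$, let $\mathcal N_j$ consist of those $w\in\mathbb R[x]^n$ that belong to $\mathcal N$ when placed in the $h_j$-component. We claim that, for every $k\in\mathrm{an}(j)$,
$$\kappa_kV_i-V_i'\in\pi'_j\mathcal N_j\quad(i\in\mathrm{pa}(k)),\qquad(\kappa_k-\kappa_l)r\in\pi'_j\mathcal N_j\quad(l\ni k,\ r\in\mathbb R^n). \tag{5}$$
For $k=j$, this is the assumption $u_{\pi c}-u_{\pi'c}\in\mathcal N$, multiplied by $\pi'_j$.

Suppose (5) holds at a node $k'\in\mathrm{an}(j)$, and let $k\in\mathrm{pa}(k')$. Then $w=\kappa_{k'}V_k-V'_k$ lies in $\pi_j'\mathcal N_j$, and this module is mapped into itself by $\Xi_\pi$. The fields in $\Xi_\pi$ annihilate $V_k$. Applying them to (3) for $V'_k$ gives
$$\xi_{ki}w=\kappa_kV_i-V_i',\qquad\xi_{lk,r}w=(\kappa_k-\kappa_l)\pi_lr .$$
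So (5) holds at $k$, and the claim follows by induction. Exchanging the roles of $\pi$ and $\pi'$ also gives
$$(\kappa_k^{-1}-\kappa_l^{-1})r\in\pi_j\mathcal N_j\qquad(k\in\mathrm{an}(j),\ l\ni k,\ r\in\mathbb R^n). \tag{6}$$
Since $\mathcal N_j$ is a module, (5) and (6) remain true for $r\in\mathbb R[x]^n$.

*Step 3: case (a).* Adding $i\to y$ with coefficient $\delta$ replaces $F_\pi$ by $S_{v_\pi}F_\pi$, where $v_\pi=\delta\pi_y^{-1}V_i^\pi$. Choose $k\in\Delta$ with $i\in\{k\}\cup\mathrm{pa}(k)$. Then $\kappa_kV_i-V'_i\in\pi'_y\mathcal N_y$. For $i\in\mathrm{pa}(k)$ this is part of (5). For $i=k$ it follows from (5) and
$$\kappa_kV_k-V'_k=\sum_{i'\in\mathrm{pa}(k)}\lambda_{ki'}(\kappa_kV_{i'}-V'_{i'})+\sum_{l\ni k}(\kappa_k-\kappa_l)\pi_lh_{lk}.$$
There is a bidirected path from $k$ to $y$ within $\mathrm{an}(y)$. Summing the second relation of (5) along it gives $(\kappa_y-\kappa_k)V_i\in\pi'_y\mathcal N_y$. Hence
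$$v_\pi-v_{\pi'}=\delta(\pi'_y)^{-1}(\kappa_yV_i-V'_i)\in\mathcal N .$$
This verifies assumption (ii). Lemma C.2 yields $\sum_\pi S_{v_\pi}F_\pi=0$ for each $\delta$, which is (4) for the enlarged graph.

*Step 4: case (b).* Give the new source the value $(r_a,r_b)$ and the permutation $\rho$. The corresponding term of (4) is $S_{v_{\pi\rho}}F_\pi$, where
$$v_{\pi\rho}=(\pi_a^{-1}\rho r_a,\ \pi_b^{-1}\rho r_b).$$
Define two sets of permutation matrices,
$$\Gamma_a=\{\gamma:(\gamma-I)\mathbb R^n\subseteq\pi'_a\mathcal N_a\},\qquad\Gamma_b=\{\gamma:(\gamma-I)\mathbb R^n\subseteq\pi_b\mathcal N_b\}.$$
Both are groups, because they are finite, contain $I$, and $\gamma\gamma'-I=(\gamma-I)\gamma'+(\gamma'-I)$.

Let $l\ni k$. If $k\in\mathrm{an}(a)$, then (5) gives $\kappa_l\in\Gamma_a\kappa_k$. If $k\in\mathrm{an}(b)$, then (6) gives $\kappa_l\in\kappa_k\Gamma_b$. In both cases
$$\Gamma_a\kappa_l\Gamma_b=\Gamma_a\kappa_k\Gamma_b .$$
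This double coset is therefore constant along a bidirected path from $a$ to $b$ within $\mathrm{an}(\{a,b\})$. So there are $\gamma_a\in\Gamma_a$ and $\gamma_b\in\Gamma_b$ with $\gamma_a\kappa_a=\kappa_b\gamma_b$. Call this permutation $\kappa$. For every $\rho$,
$$v_{\pi\rho}-v_{\pi',\kappa\rho}=\bigl((\pi'_a)^{-1}(I-\gamma_a)\kappa_a\rho r_a,\ \ \pi_b^{-1}(I-\gamma_b)\rho r_b\bigr)\in\mathcal N .$$
Since $\rho\mapsto\kappa\rho$ is a bijection, assumption (ii) holds. Lemma C.2 yields $\sum_{\pi,\rho}S_{v_{\pi\rho}}F_\pi=0$ for each $(r_a,r_b)$, which is (4) for the enlarged graph. ∎

### C.3 Proof of Lemma C.2

The proof uses three classical ideas. Step 1 is the maximal annihilator argument of commutative algebra. Step 2 averages bounded functions along translations, as in the theory of periodic decompositions (Laczkovich and Révész, 1990). Step 3 is a form of the phenomenon of Mautner (1957), in which invariance in one direction forces invariance in another.

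*Proof.* Suppose that $\Phi=\sum_{i,\rho}S_{v_{i\rho}}F_i$ is not zero.

*Step 1: choice of a module.* Consider all finite products $D$ of operators $\partial_w$, including the empty product, for which $D\Phi\ne0$. Each defines a submodule $\{w:\partial_wD\Phi=0\}$ of $\mathcal P$. Since $\mathcal P$ is Noetherian, we can choose $D_0$ whose submodule $\mathcal N$ is maximal among these.

If $w\notin\mathcal N$, then $\partial_wD_0\Phi\neq0$. The submodule of $\partial_wD_0$ contains $\mathcal N$, and so equals it. By induction,
$$\partial_{w_1}\cdots\partial_{w_s}D_0\Phi\ne0\qquad\text{whenever }w_1,\dots,w_s\notin\mathcal N. \tag{7}$$

Call an index $i$ *stable* if $\Xi_i$ maps $\mathcal N$ into itself. For unstable $i$, the set of $w\in\mathcal N$ with $\Xi_iw\subseteq\mathcal N$ is a proper real subspace of $\mathcal N$. A real vector space is not a finite union of proper subspaces. We can thus choose one $w_0\in\mathcal N$ such that every unstable $i$ has a field $\xi_i\in\Xi_i$ with $\xi_iw_0\notin\mathcal N$.

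*Step 2: averaging.* Fix a free ultrafilter on the positive integers. For $w\in\mathcal P$ and bounded $F$, let $A_wF$ be the weak-star limit in $L^\infty$, along this ultrafilter, of
$$\frac1R\int_0^RS_{tw}F\,dt .$$
The operator $A_w$ is linear, and it has three properties.

- We have $\partial_wA_wF=0$, because $(S_{Rw}F-F)/R\to0$.
- Suppose $\sum_iL_iH_i=0$, where the $H_i$ are bounded and the $L_i$ are sums of products of operators $S_v$ and $\partial_v$. Then $\sum_iL_iA_wH_i=0$. This holds because the $L_i$ commute with the averages and are continuous on generalized functions.
- For the same reason, if $\partial_wD_0H=0$ with $H$ bounded, then $D_0A_wH=D_0H$.

Let $\bar F$ be the result of applying $A_{w_0}$ first, and then $A_w$ for each $w$ in a finite generating set of $\mathcal N$. Then $\partial_w\bar F=0$, and hence $S_w\bar F=\bar F$, for every $w\in\mathcal N$. Moreover,
$$\bar\Phi=\sum_{i,\rho}S_{v_{i\rho}}\bar F_i,\qquad D_0\bar\Phi=D_0\Phi. \tag{8}$$

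*Step 3: unstable indices.* Let $i$ be unstable. Since $\xi_iF_i=0$, the chain rule gives
$$\partial_{\xi_iw_0}S_{tw_0}F_i=\frac1t\,\xi_i(S_{tw_0}F_i),\qquad t>0 .$$
The functions $S_{tw_0}F_i$ are uniformly bounded, so the right side tends to zero weakly as $t\to\infty$. Hence $\partial_{\xi_iw_0}A_{w_0}F_i=0$. The later averages preserve this relation, and so
$$\partial_{\xi_iw_0}\bar F_i=0. \tag{9}$$

*Step 4: separating classes.* Call $i$ and $j$ equivalent if $u_{ic}-u_{jc}\in\mathcal N$ for all $c$. Differentiating assumption (i) at $t=0$ and averaging gives
$$\sum_i\partial_{u_{ic_1}}\cdots\partial_{u_{ic_s}}\bar F_i=0\qquad\text{for all }s\ge0\text{ and }c_1,\dots,c_s. \tag{10}$$
Fix an equivalence class $K$ and some $i_0\in K$. For each $j\notin K$, choose $c(j)$ with $u_{i_0c(j)}-u_{jc(j)}\notin\mathcal N$. Expanding the product and using (10) shows that
$$\sum_i\ \prod_{j\notin K}\bigl(\partial_{u_{ic(j)}}-\partial_{u_{jc(j)}}\bigr)\bar F_i=0 .$$
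Each term with $i\notin K$ has a zero factor. For $i\in K$ we may replace $u_{ic}$ by $u_{i_0c}$, since derivatives along $\mathcal N$ annihilate $\bar F_i$. Therefore
$$\Bigl(\prod_{j\notin K}\partial_{u_{i_0c(j)}-u_{jc(j)}}\Bigr)\sum_{i\in K}\bar F_i=0. \tag{11}$$

*Step 5: contradiction.* Let $D_1$ be the product of the derivatives in (9) and (11), over all unstable indices and all classes. All of their directions lie outside $\mathcal N$. Write $K^\circ$ for the set of stable members of $K$. By (9) and (11), $D_1\bar F_i=0$ for unstable $i$, and $D_1\sum_{i\in K^\circ}\bar F_i=0$ for every class $K$.

By assumption (ii), the operators $\sum_\rho S_{v_{i\rho}}$, $i\in K^\circ$, all act as one operator $L_K$ on functions invariant under $\mathcal N$. By (8),
$$D_1\bar\Phi=\sum_{K:\,K^\circ\neq\emptyset}L_K\,D_1\sum_{i\in K^\circ}\bar F_i=0 .$$
Hence $D_1D_0\Phi=D_0D_1\bar\Phi=0$, which contradicts (7). ∎

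### C.4 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* (i) Replacing $Y$ by $Y-tX$ maps the models with $\tau_{yx}=t$ onto the models compatible with $\tilde{\mathcal G}$, without changing the errors. Now take any Gaussian model compatible with $\mathcal G$. Its transformed outcome is $\tilde Y+(\tau_{yx}-t)X$. By Theorem 4.1(i), it suffices to show that the transformed vector satisfies each m-separation $A\perp_{\tilde{\mathcal G}}B\mid W$. The vector with outcome $\tilde Y$ satisfies all of them.

First suppose that $Y\in W$, and put $W'=W\setminus\{Y\}$. Since $Y$ has no children, it is a collider wherever it is interior to a walk. A walk that is open given $W'$ therefore has no interior occurrence of $Y$, and so $A\perp_{\tilde{\mathcal G}}B\mid W'$. The sets $A$ and $B$ cannot both be m-connected to $Y$ given $W'$, because the two walks would join to a walk that is open given $W$. By symmetry we may assume $A\perp_{\tilde{\mathcal G}}B\cup\{Y\}\mid W'$. The corresponding conditional independence implies the one required.

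We may thus assume $Y\notin W$. If $Y\notin A\cup B$ there is nothing to show, so let $Y\in B$. There are three cases.

- If $X\in B\cup W$, adding a multiple of $X$ to the outcome preserves the conditional independence.
- If $X\in A$, then $W$ is a valid adjustment set, contrary to assumption.
- Otherwise $A\perp_{\mathcal G}X\mid W$, since $(A,W)$ is not a valid conditional instrumental set. This separation also holds in the subgraph $\tilde{\mathcal G}$. Hence $A\perp_{\tilde{\mathcal G}}B\cup\{X\}\mid W$, and the first case applies.

(ii) Rejecting when $t\notin C$ is an exact test of $\tau_{yx}=t$. By (i), $\mathrm{pr}(t\in C)=1-\alpha$ for all $t$. The fraction of $[-R,R]$ covered by $C$ therefore has mean $1-\alpha$. This fraction is at most one, and it tends to zero as $R\to\infty$ on the event that $C$ has finite measure. By dominated convergence, that event has probability at most $\alpha$. ∎

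*Proof of Corollary 4.5.* If the errors have a density, the distribution of the data is continuous in $\tau_{yx}$ in total variation. An unbiased test is therefore exact for the null models with such errors. By the last sentence of Theorem 4.1, this is all that the proof of Theorem 4.4(i) requires.

If $L$ were as stated, then $1\{L\le t\}$ would be an exact test of $\tau_{yx}=t$. In a Gaussian model we would have $\mathrm{pr}(L\le t)=\alpha$ for every $t$, which is impossible as $t\to\infty$. ∎
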